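\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Anonymous panels]{What an anonymous panel reveals, and applications to weighted mean losses or gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 62M09, 60G15; Secondary 60G22, 62P20}
\keywords{Pseudo-panel, broken sample, time dependent order statistics, fractional Brownian motion, poverty index, income mobility}

\begin{abstract}
We determine what can be learnt about income dynamics when the same households are observed continuously but their labels are lost. For an arbitrary process, two laws can be told apart, locally uniformly, if and only if they differ on a functional whose sample mean survives the loss of the labels. For incomes with Hurst index $H$ we prove a dichotomy: either every individual history can be restored, or these functionals are spanned by an explicit family of local moments. It follows that the data identify nothing beyond the cross-sectional distributions if and only if $H\leq 3/4$. For $H$ near one, all histories are restored. Whenever they are not, the limiting covariance of the Sen, Kakwani and Shorrocks statistics has no consistent estimator, and its Fr\'echet bounds cannot be improved.
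\end{abstract}

\maketitle

\section{Introduction and motivation}

A hospital may release the viral loads of its patients day after day without their names. An insurer may publish the list of its outstanding claims, and a tax office the list of the incomes in a district. In each case $n$ individuals have histories $Y_1,\dots,Y_n$, which we take to be independent copies of a continuous process on $[0,T]$. The analyst receives only the order statistics
\begin{equation*}
R_n=\{Y_{1,n}(t)\leq\dots\leq Y_{n,n}(t),\ 0\leq t\leq T\}.
\end{equation*}
We call $R_n$ the \emph{anonymous panel}.

It is enough for computing the Weighted Mean Loss or Gain (WMLG) statistics $J_n(t)$ of Lo, Sall and Mergane \cite{lsm}. These are rank-weighted averages of $d((Z(t)-Y_{i,n}(t))/Z(t))$ over the individuals lying below a threshold $Z(t)$, and they include the usual poverty indices. Those authors obtain a Gaussian limit for $\sqrt n(J_n-J)$ and deduce confidence intervals for the variation $J(t)-J(s)$. But the intervals involve the limiting covariance $\Gamma(s,t)$, which depends on the joint law of one household's incomes at two dates. Having no longitudinal data, they evaluate it on pseudo-panels. This raises the question studied here: \emph{which features of the dynamics survive the loss of the labels?} We ask it in a most favourable case, where the households never change and are observed at all times without error. Any pseudo-panel assembled from their incomes alone is a function of $R_n$.

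Pseudo-panels go back to Deaton \cite{deaton}, and Dang \emph{et al.} \cite{dllm} bound poverty transitions from repeated cross-sections. With two dates, our question is the broken sample problem of DeGroot and Goel \cite{dg}. Bai and Hsing \cite{bh} gave conditions under which independence cannot be tested consistently, and Jiao, Wu and Xu \cite{jwx} proved them sharp. Kunisky and Niles-Weed \cite{knw} study the matching of successive clouds of points. In continuous time a label can be followed until two paths meet, so everything is decided at the meetings. For Markov paths, exchanging the futures at the first meeting preserves the law (Karlin and McGregor \cite{km}). Without the Markov property, the past of a path carries information about its continuation.

We need two hypotheses. Fix a reference law $P$ on $E=C([0,T])$, a number $p\in(1,2]$ and its conjugate $q$. The letter $M$ refers to the model and the letter $F$ to fractional regularity.

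\begin{itemize}
\item[(HM)] The law $Q$ of the $Y_i$ belongs to the set $\mathcal P_p$ of probability measures having a density in $L^p(P)$. This set is given the $L^p$ distance.
\item[(HF)] After a known increasing change of scale, such as the logarithm, $P$ is the law of the centered stationary Gaussian process $X$ with spectral density
\[
w(\lambda)=(1+\lambda^2)^{-\alpha},\qquad \alpha=H+\tfrac12,\qquad 0<H<1 .
\]
\end{itemize}

Hypothesis (HF) fixes the local behaviour of the paths. The law $Q$ need be neither Gaussian nor stationary. Every Gaussian law equivalent to $P$ lies in $\mathcal P_p$ for some $p>1$. This covers fractional Brownian motion with a Gaussian initial level and, for $H=1/2$, the usual sum of an individual effect, a permanent component and a transitory one, suitably normalized.

Theorem \ref{t1} answers the question for an arbitrary $P$ in terms of conserved quantities, and Theorem \ref{t2} finds these quantities under (HF). As a result, the anonymous panel identifies only the cross-sections exactly when $H\leq3/4$, while it identifies every household when $H$ is close to one. Section \ref{sec4} draws the consequences for $\Gamma$.

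\section{Our results}

We say that $a\in L^1(P)$ is an \emph{invariant} if, for every $n$, the sum $a(Y_1)+\dots+a(Y_n)$ is $P^n$-almost surely a measurable function of $R_n$. The name is borrowed from the collision invariants of kinetic theory. Let $\mathcal A_q$ be the space of the invariants in $L^q(P)$. It contains every bounded function of a single $Y(t)$.

For a prior $\pi$ on $\mathcal P_p$, let $\mathcal L_n(\pi)$ be the law of $R_n$ when $Q$ is drawn from $\pi$. We write $\mathcal L_n(Q)$ for a point mass. Let $P_0,P_1\in\mathcal P_p$.

\begin{itemize}
\item They are \emph{separated} if there are tests based on $R_n$ whose errors tend to zero uniformly over some ball around $P_0$ and some ball around $P_1$.
\item They are \emph{confounded} if, for every $\eps>0$, there are priors $\pi_0,\pi_1$ carried by the balls of radius $\eps$ around $P_0,P_1$ with $\limsup_n\|\mathcal L_n(\pi_0)-\mathcal L_n(\pi_1)\|_{TV}\leq\eps$.
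\end{itemize}

In the second case, no test between two such balls is asymptotically better than tossing a coin.

\begin{theorem}\label{t1}
Let $P$ be arbitrary and assume (HM).

(a) If $P_0a=P_1a$ for all $a\in\mathcal A_q$, then $P_0$ and $P_1$ are confounded. Otherwise they are separated.

(b) If $F\in L^q(P)$ is not an invariant, there is a law $Q$ with a bounded density and the same cross-sections as $P$, such that $QF\neq PF$ and $\limsup_n\|\mathcal L_n(Q)-\mathcal L_n(P)\|_{TV}\leq1/2$.
\end{theorem}

Thus a mean $QF$ either has no consistent estimator, or is estimated by the very sample mean that the labelled panel would give.

\begin{proof}
For $h\in L^1(P^n)$ put $\|h\|_n=\E|\E(h\mid R_n)|$, and write $h\equiv h'$ when $\|h-h'\|_n=0$. Permuting the arguments of $h$ does not change its class. Since $R_n$ is a function of $R_m$ and $Y_{m+1},\dots,Y_n$, the relation $g\equiv0$ on $E^m$ implies $g\otimes h\equiv0$ on $E^n$.

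\emph{Step 1. Duality.} Let $\mathcal N$ be the set of the functions $\nu=\E(g\mid Y_1=\cdot)$, where $m\geq2$ and $g$ is a bounded symmetric function on $E^m$ with $g\equiv0$. Averaging $g$ over the $m$-subsets of $m'$ variables multiplies $\nu$ by $m/m'$. Hence $\mathcal N$ is a linear space of bounded centered functions.

Let $a\in L^q$ and $S=\sum_{i\leq m}a(Y_i)$. Then $\E(gS)=mP(a\nu)$, so invariants annihilate $\mathcal N$. Conversely, let $U=S-\E(S\mid R_m)$. The choice $g=\operatorname{sgn}U-\E(\operatorname{sgn}U\mid R_m)$ gives $\E(gS)=\E|U|$. So the annihilator of $\mathcal N$ in $L^q$ is exactly $\mathcal A_q$.

\emph{Step 2. Moving along $\mathcal N$.} Fix $g$ and $\nu$ as above, and a bounded density $f\geq c>0$. Apply the Hoeffding decomposition to $g/f^{\otimes m}$ under $(fP)^m$ and multiply back by $f^{\otimes m}$. We get
\[
0\equiv g\equiv\sum_{k=1}^m\binom mk\,g_k\otimes f^{\otimes(m-k)},
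\]
where $g_k$ is bounded, symmetric, and of zero $P$-integral in each variable. Moreover
\begin{equation}\label{g2}
g_1=\nu,\qquad g_2=h-\nu\otimes(f-1)-(f-1)\otimes\nu,
\end{equation}
where $h=\E(g\mid Y_1,Y_2)-\nu\otimes1-1\otimes\nu$ does not depend on $f$. Hence, for $n\geq m$,
\begin{equation}\label{der}
\frac{d}{d\theta}(f+\theta\nu)^{\otimes n}\Big|_{\theta=0}\equiv n\,\nu\otimes f^{\otimes(n-1)}\equiv-\frac nm\sum_{k=2}^m\binom mk\,g_k\otimes f^{\otimes(n-k)}.
\end{equation}
The copies of $g_k/f^{\otimes k}$ attached to the $k$-subsets of $\{1,\dots,n\}$ are orthogonal under $(fP)^n$. Averaging them gives
\begin{equation}\label{drop}
\|g_k\otimes f^{\otimes(n-k)}\|_n\leq\binom nk^{-1/2}c^{-k/2}\|g_k\|_{L^2(P^k)}.
\end{equation}
This is the variance drop used for Fisher information in \cite{abbn}. It shows that (\ref{der}) is bounded in $\|\cdot\|_n$ uniformly in $n$.

For (b), Step 1 provides $\nu\in\mathcal N$ with $P(F\nu)\neq0$. Take $Q=(1+\theta\nu)P$ with $\theta>0$ small. The cross-sections are unchanged because $\nu$ annihilates the invariants.

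\emph{Step 3. The priors.} Suppose that $P_0=f_0P$ and $P_1=f_1P$ agree on $\mathcal A_q$. By the Hahn-Banach theorem, some $\nu\in\mathcal N$ is as close as we wish to $f_1-f_0$ in $L^p$. Let $u$ be close to $f_0\wedge f_1$, bounded, and bounded away from zero. Then $u+\nu^-$ and $u+\nu^+$ are close to $f_0$ and $f_1$, and they have the same integral. After normalizing, we may therefore assume that $f_0,f_1$ are bounded, that $f_0,f_1\geq2c>0$, and that $f_1-f_0=\nu\in\mathcal N$.

Fix $\delta>0$. Choose a finite dimensional space $V$ of bounded centered functions which contains $\nu$ and $f_0-1$, and such that the projection $h_V$ of $h$ on $V\otimes V$ satisfies $\|h-h_V\|_{L^2}\leq\delta$. Let $(\phi_i)$ be a basis of $V$ and put
\[
f=f_{\theta,\xi}=f_0+\theta\nu+\sum_i\xi_i\phi_i,\qquad0\leq\theta\leq1 .
\]
Give $\xi$ a smooth density $\pi$, with support so small that $|\sum\xi_i\phi_i|\leq c\wedge\delta$. By (\ref{g2}),
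\[
g_2=(h-h_V)+\sum_{i,j}b_{ij}(\theta,\xi)\,\phi_i\otimes\phi_j
\]
with affine functions $b_{ij}$. Integrate (\ref{der}) against $\pi(\xi)d\xi$. By (\ref{drop}), the terms $k\geq3$ contribute $O(n^{-1/2})$, and $h-h_V$ contributes at most $m\delta/c$. For the other terms we use
\[
n(n-1)\,\phi_i\otimes\phi_j\otimes f^{\otimes(n-2)}\equiv\partial_{\xi_i}\partial_{\xi_j}f^{\otimes n}.
\]
We integrate by parts twice in $\xi$. As $\|f^{\otimes n}\|_n=1$, these terms are $O(1/n)$. All the bounds are uniform in $\theta$, so
\[
\limsup_n\Big\|\int(f_{1,\xi}^{\otimes n}-f_{0,\xi}^{\otimes n})\,\pi(\xi)\,d\xi\Big\|_n\leq m\delta/c .
\]
Since $m$ and $c$ do not depend on $\delta$, the two laws are confounded.

Finally let $P_0a\neq P_1a$ for some $a\in\mathcal A_q$. By H\"older's inequality, $Q\mapsto Qa$ is continuous and $a$ is uniformly integrable over every ball. Its sample mean is observed, and it separates the two laws.
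\end{proof}

From now on (HF) holds. We use the standard theory of Gaussian measures \cite{boga,janson}. The Cameron-Martin space of $P$ consists of the restrictions to $[0,T]$ of the functions of the Sobolev space of order $\alpha$. By the Feldman-H\'ajek theorem, two centered Gaussian laws are equivalent if their covariance operators are bounded, have bounded inverses, and differ by a Hilbert-Schmidt operator. If these operators are $1+K$ and $1$, where $K$ has summable eigenvalues $k_l$, then the density $\Lambda$ satisfies
\begin{equation}\label{mom}
\E\Lambda^{1+\eta}=\prod_l(1+k_l)^{-\eta/2}(1-\eta k_l)^{-1/2}\qquad(\eta>0,\ \eta\sup_l k_l<1).
\end{equation}

Colons denote Wick products with respect to $P$. Let $\mathcal J_H$ consist of $0$ and of the integers $j\geq2$ with $j(2-2H)<1$. For $j\in\mathcal J_H$, $k\geq j$ and $c\in C_c^\infty(0,T)$, define the \emph{local moment}
\begin{equation}\label{M}
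M_{k,j}(c)=\lim_{\eps\downarrow0}\int c(t):X(t)^{k-j}\Big(\frac{X(t+\eps)-X(t)}{\eps}\Big)^{j}:\,dt .
\end{equation}
For $j=0$ it is a cross-sectional moment. For $k=j\geq2$ it is one of the Hermite functionals of Dobrushin and Major \cite{dm} and Taqqu \cite{taqqu}. Here is our main result.

\begin{theorem}\label{t2}
Assume (HM) and (HF). The limits (\ref{M}) exist in $L^2(P)$ and are invariants. For each $H\in(0,1)$, exactly one of the following alternatives holds.
\begin{itemize}
\item[(AR)] \emph{Recovery.} For every $n$, the set of histories $\{Y_1,\dots,Y_n\}$ is almost surely a measurable function of $R_n$.
\item[(AL)] \emph{Locality.} The space $\mathcal A_2$ is the closed linear span of the local moments. Two laws of $\mathcal P_p$ are confounded if and only if they give the same mean to every local moment.
\end{itemize}
Alternative (AL) holds for $H<\sqrt2-1/2$. There is $H_1<1$ such that (AR) holds for $H>H_1$.
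\end{theorem}

The alternative is decided by a single path. Call $H$ \emph{rigid} if the sign of $X(0)X(T)$ is almost surely a function of $\{|X(t)|,\ 0\leq t\leq T\}$. The next two propositions are proved in the Appendix and in Section \ref{sec3} respectively.

\begin{proposition}\label{p1}
No $H<\sqrt2-1/2$ is rigid.
\end{proposition}

\begin{proposition}\label{p2}
Every $H$ close enough to one is rigid.
\end{proposition}

We also need two changes of measure. Let $B$ be the fractional Brownian motion with spectral density $|\lambda|^{-2\alpha}$, and let $\xi$ be an independent nondegenerate normal variable.

\begin{lemma}\label{l1}
(i) The law of $\xi+B$ on $[0,T]$ is equivalent to $P$.

(ii) If $\tilde X$ is an independent copy of $X$ and $\theta$ is a smooth real function, the law of $X\cos\theta+\tilde X\sin\theta$ is equivalent to $P$.
\end{lemma}

\begin{proof}
(i) The function $w_1=|\lambda|^{-2\alpha}-w$ is positive, and it is $O(|\lambda|^{-2\alpha-2})$ at infinity. So $B$ has the law of $X-X(0)+X_1$, where $X_1$ is independent of $X$ and its derivative is stationary with spectral density $\lambda^2w_1$. Since $\int(1+\lambda^2)^{\alpha-1}\lambda^2w_1<\infty$, the paths of $X_1$ lie in the Cameron-Martin space. The pairs $(X,\xi-X(0))$ and $(X,\xi)$ have equivalent laws. Hence $\xi+B$ is equivalent to $X+(\xi+X_1)$, which is equivalent to $X$.

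(ii) Extend $\theta$ to a smooth function with compact support, and put $\chi=e^{\ii\theta}-1$. On the white noise which generates $X+\ii\tilde X$, multiplication by $e^{\ii\theta}$ corresponds to an invertible operator of $L^2(\R)$, namely the identity plus the kernel
\[
(2\pi)^{-1}\hat\chi(\lambda-\mu)\sqrt{w(\lambda)/w(\mu)} .
\]
Without the square root this operator would be unitary. The difference is Hilbert-Schmidt, because
\[
|\sqrt{w(\lambda)/w(\mu)}-1|\leq C(1+|\lambda-\mu|)^3(1+|\mu|)^{-1}.
\]
So $e^{\ii\theta}(X+\ii\tilde X)$ and $X+\ii\tilde X$ have equivalent laws. Change $\theta$ into $-\theta$ and take real parts.
\end{proof}

By (i), stationarity and the self-similarity of $B$, rigidity does not depend on the interval. We may replace $[0,T]$ by any $[u,v]$ in its definition.

\begin{proof}[Proof of Theorem \ref{t2}]
Every $a\in L^2(P)$ has a chaos expansion $a=\sum_kI_k(a_k)$. Here $a_k$ is a symmetric distribution supported in $[0,T]^k$, and
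\begin{equation}\label{chaos}
\E I_k(a_k)^2=k!\int|\hat a_k|^2w^{\otimes k},\qquad\E\,a(X+h)=\sum_k\langle a_k,h^{\otimes k}\rangle
\end{equation}
for smooth $h$. We write $\sigma_j$ for the elementary symmetric polynomials in $\lambda_1,\dots,\lambda_k$, with $\sigma_0=1$, and we put $\omega=\sigma_1$.

\emph{Step 1. The local moments are invariants.} This is clear for $j=0$. Let $j\geq2$, so that $H>3/4$. The integral in (\ref{M}) lies in the $k$th chaos. Its kernel has for Fourier transform the symmetrization of
\[
\hat c(\omega)\prod_{l\leq j}\frac{e^{\ii\eps\lambda_l}-1}{\eps},
\]
a function dominated by $|\hat c(\omega)\lambda_1\cdots\lambda_j|$. The condition $j(2-2H)<1$ means that $\lambda^2w\in L^{j/(j-1)}$. By Young's inequality, the convolution of $j$ copies of $\lambda^2w$ and $k-j$ copies of $w$ is bounded. Dominated convergence then gives the limit (\ref{M}). The Fourier transform of its kernel is a nonzero constant times $\hat c(\omega)\sigma_j$.

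Let $F_\eps(X)$ be the integral in (\ref{M}), and let $H'<H$. With probability tending to one, no path and no ranked path moves by more than $\eps^{H'}$ in a time $\eps$. The integrands of $\sum_iF_\eps(Y_i)$ and $\sum_iF_\eps(Y_{i,n})$ are then uniformly $O_P(\eps^{-j(1-H')})$. They coincide at $t$ unless two paths are within $2\eps^{H'}$ of each other at $t$. The set of such $t$ has expected measure $O(\eps^{H'})$. Since $j(1-H)<1/2<H$, a choice of $H'$ close to $H$ shows that the two sums differ by $o_P(1)$. The second sum is a function of $R_n$, so $M_{k,j}(c)$ is an invariant.

\emph{Step 2. Rigidity implies (AR).} By Proposition \ref{p1} we have $H>1/2$. Almost surely no three paths meet. Indeed, for $1/2<H'<H$, a triple meeting would bring three paths within $2\eps^{H'}$ of each other at a point of a grid of small mesh $\eps$. This has probability $O(\eps^{2H'-1})$.

Each $x=(Y_i-Y_j)/\sqrt2$ has law $P$. So almost surely, for all rationals $u<v$, the product $x(u)x(v)$ is nonzero and its sign is a fixed function of $|x|$ on $[u,v]$. Let $\Omega_0\subset E^n$ be a symmetric Borel set of full measure on which all this holds.

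Let $y,y'\in\Omega_0$ have the same ranked paths, and fix $t$. Each value present at time $t$ is taken by one or two paths of $y$, and by as many paths of $y'$. These groups stay apart in a neighbourhood of $t$. In that neighbourhood a single path of $y$ coincides with its counterpart in $y'$. For a pair, the sums agree and the differences have the same modulus. The differences are then equal throughout or opposite throughout, by the definition of $\Omega_0$ and continuity.

So $y'$ is a permutation of $y$ near each $t$. The permutation is unique, since there are no ties at rational times, and so it is constant on $[0,T]$. Hence $R_n$ is injective on $\Omega_0\cap\{y_1(0)<\dots<y_n(0)\}$. Its inverse is Borel by the Lusin-Souslin theorem.

In Steps 3 to 6 we assume that $H$ is not rigid.

\emph{Step 3. An exchange between any two dates.} Let $0\leq u<v\leq T$. We construct processes $D,D'$ whose laws are absolutely continuous with respect to $P$, such that
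\begin{equation}\label{exch}
|D'|=|D|,\qquad D'=D\text{ on }[0,u],\qquad D'=-D\text{ on }[v,T].
\end{equation}
Take two copies $X,X'$ on $[u,v]$ which have the same modulus and are conditionally independent given it. Since $H$ is not rigid, symmetry and continuity provide $\delta>0$ such that the event
\[
X'=X\text{ on }[u,u+\delta],\qquad X'=-X\text{ on }[v-\delta,v]
\]
has positive probability. Condition on it, and extend each copy to $[0,T]$ by its conditional law under $P$. Both laws are absolutely continuous with respect to $P$.

Let $\theta$ be smooth, equal to $0$ on $[u+\delta,v-\delta]$ and to $\pi/2$ outside $(u,v)$. Let $\theta'$ equal $\theta$ to the left of $(u+v)/2$ and $-\theta$ to the right. With an independent $\tilde X$ of law $P$, put
\[
D=X\cos\theta+\tilde X\sin\theta,\qquad D'=X'\cos\theta'+\tilde X\sin\theta'.
\]
Then (\ref{exch}) holds, and Lemma \ref{l1}(ii) gives the absolute continuity.

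\emph{Step 4. Invariants are additive.} Let $a$ be an invariant. Let $h_1,h_2$ be smooth, with $h_1=0$ on $[u,T]$ and $h_2=0$ on $[0,v]$. We claim that
\begin{equation}\label{add}
a(y+h_1+h_2)-a(y+h_1)-a(y+h_2)+a(y)=0\quad\text{for $P$-almost all }y.
\end{equation}
Take $S$ of law $P$, independent of $(D,D')$, and put
\[
Y_\pm=(S\pm D)/\sqrt2,\qquad Y'_\pm=(S\pm D')/\sqrt2 .
\]
For $\eps_1,\eps_2\in\{0,1\}$, the pairs $(Y_++\eps_1h_1+\eps_2h_2,\,Y_-)$ and $(Y'_++\eps_1h_1,\,Y'_-+\eps_2h_2)$ have the same ranked paths. Their laws are absolutely continuous with respect to $P^2$. Hence, almost surely,
\[
a(Y_++\eps_1h_1+\eps_2h_2)=a(Y'_++\eps_1h_1)+a(Y'_-+\eps_2h_2)-a(Y_-).
\]
The alternating sum of these four identities is (\ref{add}) at $y=Y_+$. Because of $S$, the law of $Y_+$ is quasi-invariant under the Cameron-Martin shifts. The set where its density vanishes is therefore invariant under these shifts, and it is $P$-null by the zero-one law. This proves (\ref{add}).

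Now let $a\in\mathcal A_2$. Put $y=X+h$ in (\ref{add}), take expectations, and rescale $h,h_1,h_2$ separately. By (\ref{chaos}),
\[
\langle a_k,h_1\otimes h_2\otimes h^{\otimes(k-2)}\rangle=0\qquad(k\geq2).
\]
By polarization and symmetry, $a_k$ is supported on the diagonal $t_1=\dots=t_k$. This last passage is familiar for local functionals in field theory \cite{bdlr}.

\emph{Step 5. Kernels on the diagonal.} A compactly supported distribution carried by a linear subspace is a finite sum of transversal derivatives of distributions on that subspace \cite[Theorem 2.3.5]{hor}. After symmetrization, this gives a finite sum
\[
\hat a_k=\sum_\gamma\hat c_\gamma(\omega)\,\sigma_2^{\gamma_2}\cdots\sigma_k^{\gamma_k},
\]
where the $c_\gamma$ are distributions supported in $[0,T]$.

Suppose that $k\geq2$ and $a_k\neq0$. Let $\ell$ be the largest value of $\gamma_2+\dots+\gamma_k$ with $c_\gamma\neq0$. Fix $\omega,\lambda_3,\dots,\lambda_k$, and let $\lambda_1\to\infty$. Along this line $\sigma_j=\lambda_1\lambda_2\sigma'_{j-2}+\text{constant}$, where the $\sigma'_j$ are the elementary symmetric polynomials in $\lambda_3,\dots,\lambda_k$. The $\hat c_\gamma$ are entire and $\sigma'_1,\dots,\sigma'_{k-2}$ are algebraically independent. So $|\hat a_k|$ has exact order $\lambda_1^{2\ell}$ on almost every such line, while the weight has order $\lambda_1^{-4\alpha}$. By (\ref{chaos}) and Fubini's theorem, $4\ell-4\alpha<-1$, that is
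\[
\ell<H+1/4 .
\]
Thus $\ell\leq1$, and $\hat a_k=\hat c_0(\omega)+\sum_{j\geq2}\hat c_j(\omega)\sigma_j$.

Suppose that the largest $j$ with $c_j\neq0$ is at least $2$. Fix $\omega,\lambda_{j+1},\dots,\lambda_k$. Let $(\lambda_1,\dots,\lambda_j)$ go to infinity in its hyperplane, inside an open cone where all the coordinates have the same order $\rho$. There $|\hat a_k|$ has exact order $\rho^j$ for almost every $\omega$. So
\[
\int_1^\infty\rho^{2j-2\alpha j}\rho^{j-2}\,d\rho<\infty,
\]
which means $j(2-2H)<1$. Only indices $j\in\mathcal J_H$ can therefore occur, and this is also true for $k\leq1$.

Finally, contract $a_k$ slightly towards $(T/2,\dots,T/2)$ and mollify it along the diagonal. These operations keep the form $\sum_{j\in\mathcal J_H}\hat c_j(\omega)\sigma_j$ and produce coefficients $c_j\in C_c^\infty(0,T)$. They converge strongly to the identity in $L^2(w^{\otimes k})$. So $I_k(a_k)$ is an $L^2$ limit of combinations of the $M_{k,j}(c)$. Together with Step 1, this describes $\mathcal A_2$.

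\emph{Step 6. Confounded laws.} The local moments belong to $\mathcal A_q$ by hypercontractivity, so confounded laws agree on them. Conversely, suppose that $f=f_1-f_0\in L^p$ annihilates them, and let $a\in\mathcal A_q\subset\mathcal A_2$. Within one chaos, $L^2$ convergence implies $L^q$ convergence. So $P(fI_k(a_k))=0$ for all $k$.

Consider the Ornstein-Uhlenbeck operators $O_\rho a=\sum_k\rho^kI_k(a_k)$. The series converges in $L^q$ for $\rho<(q-1)^{-1/2}$, and then $P(fO_\rho a)=0$. A symmetric Markov semigroup is analytic on $L^q$ for $1<q<\infty$ \cite[Chapter III]{stein}. So $P(fO_\rho a)=0$ on $(0,1)$, and $P(fa)=0$ by continuity. Theorem \ref{t1} now completes the proof of (AL).

The two alternatives exclude each other. Under (AR) the product $X(0)X(T)$ is an invariant, and its second kernel is not carried by the diagonal. Hence (AR) is equivalent to rigidity, and Propositions \ref{p1} and \ref{p2} give the last assertions.
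\end{proof}

\subsection{Special cases}

Theorem \ref{t2} shows new information appearing in stages. The renormalized powers of the speed of incomes, of orders $2,3,4,5$, become observable when $H$ passes $3/4$, $5/6$, $7/8$ and $9/10$. We now examine the two ends of this scale.

The following laws will serve as examples. Let $\varsigma$ be an even finite signed measure with compact support and total mass zero. Assume that $w\,d\lambda+\varsigma\geq\eta w\,d\lambda$ for some $\eta>0$. Let $P_\varsigma$ be the centered stationary Gaussian law with this spectral measure. It has the same cross-sections as $P$.

\begin{lemma}\label{l2}
The law $P_\varsigma$ lies in $\mathcal P_p$ for $p$ close to one, and $P_{\theta\varsigma}\in\mathcal P_2$ for small $\theta>0$. If $\int\lambda^2d\varsigma=0$, then $P_\varsigma$ and $P$ agree on all local moments. For $H>3/4$ we have $P_\varsigma M_{2,2}(c)=\int\lambda^2d\varsigma\int c(t)dt$.
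\end{lemma}

\begin{proof}
On the first chaos, the two covariance forms differ by $\int|\hat a_1|^2d\varsigma$. The functionals $a_1\mapsto\hat a_1(\lambda)$ are bounded, locally uniformly in $\lambda$, because $a_1$ is supported in $[0,T]$. So the difference is of trace class, and the first assertions follow from (\ref{mom}).

Under $P_\varsigma$, the mean of a Wick product is the sum over pairings of the products of the covariance differences. For the factors in (\ref{M}), these differences converge as $\eps\to0$. The limit is $\int\lambda^2d\varsigma$ when two difference quotients are paired, and $0$ otherwise. We may pass to the limit because (\ref{M}) converges in $L^q(P)$.
\end{proof}

\subsection{The rough case}

\begin{theorem}\label{t3}
Assume (HM) and (HF). The following statements are equivalent.
\begin{itemize}
\item[(i)] Any two laws of $\mathcal P_p$ with the same cross-sections are confounded.
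\item[(ii)] $H\leq3/4$.
\end{itemize}
\end{theorem}

\begin{proof}
If $H\leq3/4$, then (AL) holds and $\mathcal J_H=\{0\}$. The means of the $M_{k,0}(c)$ depend only on the cross-sections. If $H>3/4$, choose a small $\varsigma$ with $\int\lambda^2d\varsigma\neq0$. By Lemma \ref{l2}, $P_\varsigma$ and $P$ differ on an invariant $M_{2,2}(c)$, so they are separated.
\end{proof}

For diffusive incomes in particular, following the same households anonymously identifies no more than independent surveys do.

\section{The nearly smooth case}\label{sec3}

We now show that, for $H$ near one, the modulus of a path determines its signs up to a global change. Two paths with the same modulus might change their relative sign infinitely often. We use bisection to select a few dates on which only one change is seen.

\begin{proof}[Proof of Proposition \ref{p2}]
By Lemma \ref{l1}(i) and scaling, we may take $X=\xi+B$ on $[0,1]$, with $B$ standard and $\Var\xi=1$. Let $X'$ be a conditionally independent copy of $X$ given $|X|$. By symmetry, it suffices to show that the event
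\[
A=\{X'(0)=X(0),\ X'(1)=-X(1)\}
\]
is null.

Start from $[0,1]$ and inspect the midpoint of the current interval. Discard the left half if $X'=X$ there, and the right half otherwise. After $k$ steps we have a word of $k$ letters, each being left or right. It determines a set $S=S_-\cup S_+$ of $k+2$ dates, with $S_-$ to the left of $S_+$. On $A$ we have $X'_S=\tau X_S$, where $\tau$ changes the signs on $S_+$.

Fix a word, and let $\varphi$ be the density of $X_S$. If $X'_S=\tau X_S$, then one of the vectors $x=X_S$, $x=X'_S$ satisfies $\varphi(\tau x)\geq\varphi(x)$. So this event has probability at most
\[
2\int\sqrt{\varphi(x)\varphi(\tau x)}\,dx=2\Big(\frac{\det\Cov X_S}{\det\Cov X_{S_-}\,\det\Cov X_{S_+}}\Big)^{1/2}.
\]
Let $\delta_i$ be the increment of $B$ over the half discarded at step $i$. The increment over the remaining interval has variance $2^{-2kH}$, so the numerator is at most $2^{-2kH}\det\Cov(\delta_1,\dots,\delta_k)$. Thanks to $\xi$, each determinant in the denominator is at least that of the $\delta_i$ on the corresponding side. Therefore
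\begin{equation}\label{bis}
\mathbb P(A)\leq2\cdot2^{-kH}\sum_{\text{words}}\prod_{i\leq k}\beta_i,
\end{equation}
where
\[
\beta_i^2=\frac{\Var(\delta_i\mid\delta_j,\ j<i)}{\Var(\delta_i\mid\delta_j,\ j<i,\ j\text{ on the side of }i)}\leq1 .
\]

Fix $m\geq2$. Suppose that steps $i-m$ and $i$ discard on the left, and that all the steps between them discard on the right. After translation and scaling, the intervals of steps $i$, $i-1$ and $i-m$ are $[0,1]$, $[2,4]$ and $[-2^m,0]$. The numerator of $\beta_i^2$ is at most
\[
\Var\big(B(1)-\tfrac12(B(4)-B(2))\big)\leq C_0(1-H),
\]
since this variance is a smooth function of $H$ which vanishes at $H=1$.

For the denominator we use the representation of Mandelbrot and Van Ness \cite{mvn}. With $d=H-1/2$,
\[
B(t)=c_H\int\big((t-x)_+^d-(-x)_+^d\big)\,dW(x),\qquad c_H^2=\frac{\Gamma(2H+1)\sin\pi H}{\Gamma(H+1/2)^2}.
\]
Here $c_H^2\geq c_0(1-H)$ for $H\geq1/2$. Conditioning further on the noise before $-2^m$, we see that the denominator is at least
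\[
c_H^2\min_{\beta\in\R}\int_0^{2^m}\big((1+x)^d-x^d-\beta x^d\big)^2dx .
\]
For $d=1/2$, the function $\sqrt{1+x}-\sqrt x$ lies between $1/(2\sqrt{1+x})$ and $1/(2\sqrt x)$. So the minimum is at least $\frac14\log(1+2^m)-\frac12$. Choose $m$ so that this exceeds $4C_0/c_0$. By continuity in $d$, we get $\beta_i\leq1/2$ for all $H$ close to one.

Cut the words into blocks of $m+1$ letters. One of the $2^{m+1}$ possible blocks is the pattern just considered. So (\ref{bis}) yields
\[
\mathbb P(A)\leq2\cdot2^{k(1-H)}(1-2^{-m-2})^{\lfloor k/(m+1)\rfloor}.
\]
This tends to zero as $k\to\infty$ when $1-H$ is small enough.
\end{proof}

\section{Estimation of the WMLG statistic variation}\label{sec4}

We come back to the confidence intervals of \cite{lsm}. Fix two dates $s<t$. The letter $A$ refers to asymptotic linearity.

\begin{itemize}
\item[(HA)] For $u=s,t$ there is a bounded, nonincreasing and nonconstant function $\psi_u$ such that, under $P$,
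\[
\sqrt n\,(J_n(u)-J(u))=\frac1{\sqrt n}\sum_{i=1}^n\{\psi_u(Y_i(u))-\E\psi_u(Y(u))\}+o_P(1).
\]
\end{itemize}

For the headcount, $\psi_u(y)=1_{(y\leq Z(u))}$. For the other usual indices, (HA) is the form taken at a fixed date by the representation of \cite{lsm,ls}. Write $G$ for the distribution function at that date and $\gamma(y)=d((Z-y)/Z)$, with $d$ smooth, increasing and $d(0)=0$. Then
\[
\psi(y)=1_{(y\leq Z)}\Big\{\int^Z\partial_1\rho(G(Z),G)\,\gamma\,dG-\int_y^Z\rho(G(Z),G)\,d\gamma\Big\}.
\]
Here $\rho(x,y)=(k+1)(1-y/x)^k$ for the Kakwani statistic, with $k=1$ for that of Sen, and $\rho(x,y)=2(1-y)$ for the Shorrocks-Thon one.

Put $\Gamma(Q)=\Cov_Q(\psi_s(Y(s)),\psi_t(Y(t)))$. For every $Q$ with the cross-sections of $P$, the limiting variance of $\sqrt n(J_n(t)-J_n(s))$ is
\[
\Var\psi_s(Y(s))+\Var\psi_t(Y(t))-2\Gamma(Q).
\]
The cross-sections alone give the Fr\'echet bounds $\Gamma^-\leq\Gamma(Q)\leq\Gamma^+$. These correspond to the countermonotone and comonotone couplings of the two dates.

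\begin{theorem}\label{t4}
Assume (HF) and (HA). Under (AR), every symmetric statistic of the labelled panel is almost surely a function of $R_n$. Under (AL), and so for all $H<\sqrt2-1/2$, the following hold.
\begin{itemize}
\item[(a)] No estimator based on $R_n$ is consistent for $\Gamma(Q)$ at every $Q$ having a bounded density and the cross-sections of $P$.
\item[(b)] Every number in $(\Gamma^-,\Gamma^+)$ equals $\Gamma(Q)$ for a stationary Gaussian law $Q$ which is confounded with $P$ in some $\mathcal P_p$.
\item[(c)] For every $\eps>0$ and all estimators $\hat\Gamma_n$ based on $R_n$,
\[
\liminf_n\ \sup_Q\ \E_Q|\hat\Gamma_n-\Gamma(Q)|\geq\tfrac12(\Gamma^+-\Gamma^-).
\]
The supremum is over the $Q\ll P$ whose cross-sections are all within $\eps$ of those of $P$ in total variation.
\end{itemize}
\end{theorem}

\begin{proof}
The assertion under (AR) is immediate. Assume (AL), so that $H$ is not rigid.

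(a) If $F=\psi_s(X(s))\psi_t(X(t))$ were an invariant, (\ref{add}) would give
\[
\{\psi_s(X(s)+x)-\psi_s(X(s))\}\{\psi_t(X(t)+y)-\psi_t(X(t))\}=0
\]
almost surely, for all real $x,y$. This is impossible, since $(X(s),X(t))$ has a positive density and neither function is constant. Theorem \ref{t1}(b) applies.

(b) Let $v=\int w$, and fix $\eta\in(0,1)$. Since $\int\lambda^2w=\infty$, we can choose $L$ so that
\[
\int_{|\lambda|>L}w\leq\eta v,\qquad(1-\eta)\int_{-L}^L\lambda^2w>\frac{\pi^2v}{(t-s)^2}.
\]
Let $\lambda_0$ be $0$ or $\pi/(t-s)$. Remove the measure $(1-\eta)w1_{[-L,L]}d\lambda$ from the spectrum. Put a fraction $1-\eta$ of its mass evenly at $\pm\lambda_0$, and the rest evenly at $\pm\lambda_1$. The second inequality lets us choose $\lambda_1$ so that the resulting $\varsigma$ has $\int\lambda^2d\varsigma=0$.

Under $P_\varsigma$, the correlation of the two dates is within $6\eta$ of $\cos\lambda_0(t-s)=\pm1$. Taking $\eta$ small and convex combinations of the two measures $\varsigma$, we reach every correlation in $(-1,1)$. These laws are confounded with $P$, by Lemma \ref{l2} and (AL). Finally, $\Gamma$ is a continuous function of the correlation, equal to $\Gamma^\pm$ at $\pm1$.

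(c) By (b) and Theorem \ref{t1}, there are confounded laws $P_0,P_1$ with the cross-sections of $P$, for which $\gamma_i=\Gamma(P_i)$ are as close as we wish to $\Gamma^-$ and $\Gamma^+$. For the associated priors,
\[
\sum_{i=0,1}\int|\hat\Gamma_n-\gamma_i|\,d\mathcal L_n(\pi_i)\geq|\gamma_1-\gamma_0|\,(1-\|\mathcal L_n(\pi_0)-\mathcal L_n(\pi_1)\|_{TV}).
\]
Since $\Gamma$ is continuous in total variation, it remains to shrink the two balls.
\end{proof}

\section{Conclusion}

We characterized what an anonymous panel identifies for an arbitrary process, and we computed it for fractional incomes. Either the labelled panel is restored, or only local moments survive. In the second case no pseudo-panel built from the incomes estimates the covariance of the WMLG statistics better, in the worst case, than the midpoint of its Fr\'echet bounds. The negative results remain true for discrete or noisy observations, while the positive ones use exact continuous records.

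The dichotomy and the threshold $3/4$ are established for all $H$. We have not decided which alternative holds for $\sqrt2-1/2\leq H\leq H_1$, and our $H_1$ is very close to one. We expect recovery in this whole range.

\section{Appendix}

We prove Proposition \ref{p1}. Put $b=(H-1/2)^2/2$, so that the hypothesis reads $H+b<1$. We shall construct centered Gaussian laws $Q_t$ under which the path vanishes at $t$ and its two sides are independent, and such that
\begin{equation}\label{ac}
\int_0^TQ_t\,dt\ll P .
\end{equation}
This suffices. Changing the sign of the path after $t$ preserves $Q_t$ and the modulus, and it changes the sign of $X(0)X(T)$. The proof of (\ref{ac}) adapts the truncated second moment method of Berestycki \cite{ber} from shifts to changes of covariance.

\emph{Step 1. The laws $Q_t$.} Work in the real Hilbert space of the $f\in L^2(\R;\mathbb C)$ with $f(-\lambda)=\overline{f(\lambda)}$. Write $X(u)=W(e_u)$, where $W$ is a white noise under $\mathbb P$ and $e_u=e^{\ii\lambda u}\sqrt w$. For an operator $K$, put $K_t=e^{\ii\lambda t}Ke^{-\ii\lambda t}$.

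Let $\Pi_\pm$ be the projections on the Fourier transforms of the functions supported in $\R_\pm$. Let $V$ be the multiplication by $e^{\ii\alpha\arctan\lambda}$, and set
\[
\Sigma=V^*\Pi_-V+V\Pi_+V^* .
\]
The function $V\sqrt w=(1-\ii\lambda)^{-\alpha}$ is the Fourier transform of a gamma density. So $\Pi_-Ve_u=0$ for $u\geq0$, and likewise $\Pi_+V^*e_u=0$ for $u\leq0$. Hence $\langle\Sigma e_u,e_v\rangle=0$ for $u\leq0\leq v$. We let $Q_t$ be the law of $X$ when $W$ has covariance $\Sigma_t$.

The kernel of $\Sigma-1$ is
\[
-\frac{\sin\{\alpha(\arctan\lambda-\arctan\mu)\}}{\pi(\lambda-\mu)}.
\]
It differs by at most $C(1+\lambda^2)^{-1/2}(1+\mu^2)^{-1/2}$ from
\[
K(\lambda,\mu)=-\frac{\sin\pi\alpha}{\pi|\lambda-\mu|}\,1_{(\lambda\mu<0,\ |\lambda|\geq1,\ |\mu|\geq1)}.
\]
So $\Sigma-1-K$ is Hilbert-Schmidt. By Hilbert's inequality, $\|K\|\leq\kappa:=|\cos\pi H|<1$. Thus $\Sigma$ has closed range.

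If $\Sigma f=0$, then $\Pi_-Vf=\Pi_+V^*f=0$. Now
\[
f/\sqrt w=(1-\ii\lambda)^\alpha Vf=(1+\ii\lambda)^\alpha V^*f,
\]
so this function is the Fourier transform of a distribution supported at the origin. It is a polynomial, and it is constant because $f\in L^2$ and $\alpha<3/2$. So the kernel of $\Sigma$ is spanned by $e_0$, and $\Sigma$ is invertible on $e_0^\perp$.

Let $Q'_t$ be the law of $X$ when $W$ has covariance $1+K_t$ and is conditioned on $X(t)=0$. The conditioning is a perturbation of rank one, and the resulting covariance is again invertible on $e_t^\perp$. By the Feldman-H\'ajek theorem on that space, $Q'_t$ is equivalent to $Q_t$. We prove (\ref{ac}) for $Q'_t$.

\emph{Step 2. Estimates at one date.} Let $\mathcal F_N$ be generated by the noise in the band $1\leq|\lambda|\leq N$. Let $K^N_t$ be the compression of $K_t$ to this band. Let $\Lambda_t^N$ be the density, with respect to $\mathbb P$, of the law with covariance $1+K_t^N$. We take versions which are jointly measurable in $t$.

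The eigenvalues of $K_t^N$ are $\pm\kappa c_l$, where the $c_l$ are those of the kernel $1/(\pi(\lambda+\mu))$ on $[1,N]$. In logarithmic variables this is the convolution with $1/(2\pi\cosh(x/2))$, whose Fourier transform is $1/\cosh\pi\xi$. The kernel being positive,
\[
\sum_lc_l^{2j}\leq\frac{\log N}{2\pi}\int\frac{d\xi}{\cosh^{2j}\pi\xi}\qquad(j\geq1).
\]
Summing the logarithmic series, we get
\[
-\frac12\sum_l\log(1-\kappa^2c_l^2)\leq-\frac{\log N}{4\pi}\int\log\Big(1-\frac{\kappa^2}{\cosh^2\pi\xi}\Big)d\xi=b\log N .
\]
Here we used $-\int_0^\infty\log(1-\sin^2\vartheta/\cosh^2x)\,dx=\vartheta^2$ with $\vartheta=\pi|H-1/2|$, which is checked by differentiating in $\vartheta$. See \cite{fg} for such determinants. Since $1-\eta^2x\geq(1-x)^{\eta^2}$, formula (\ref{mom}) gives
\begin{equation}\label{one}
\E(\Lambda_t^N)^{1+\eta}\leq N^{b(\eta+\eta^2)}\qquad(0<\eta<1).
\end{equation}

Fix powers of two $1\leq N\leq L$. Split $K_t^L$ into blocks, with index $0$ for the band $[1,N]$ and index $1$ for the band $(N,L]$. Under $\Lambda_t^L\mathbb P$ and given $\mathcal F_N$, the noise in the second band has mean and covariance
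\[
m_t^N=K_{10}(1+K_{00})^{-1}W_0,\qquad1+A_t=1+K_{11}-K_{10}(1+K_{00})^{-1}K_{01}.
\]
As a Schur complement, $1+A_t$ lies between $1-\kappa$ and $1+\kappa$. The Hilbert-Schmidt norm of $K_{10}$ is bounded, because $\int_0^N\int_N^\infty(\lambda+\mu)^{-2}d\lambda\,d\mu=\log2$. Hence $A_t-K_{11}$ has a bounded trace norm. Also $\E(\Lambda_t^Le^{c\|m_t^N\|^2})\leq2$ for some $c>0$ which depends only on $H$.

For $\Theta>1$, let $G_t\in\mathcal F_L$ be the event that
\[
\Lambda_t^N\leq\Theta N^{b+\eta}\quad\text{and}\quad e^{\|m_t^N\|^2}\leq\Theta N^\eta
\]
for all powers of two $N\leq L$. By (\ref{one}) and Markov's inequality,
\begin{equation}\label{bad}
\E(\Lambda_t^L1_{G_t^c})\leq\sum_{N=1,2,4,\dots}\big(\Theta^{-\eta}N^{-\eta^2(1-b)}+2\Theta^{-c}N^{-c\eta}\big)=:\delta(\Theta).
\end{equation}
This tends to zero as $\Theta\to\infty$.

\emph{Step 3. Estimates at two dates.} Let $r=|t-t'|>0$. Let $N$ be the smaller of $L$ and the least of the numbers $1,2,4,\dots$ which is at least $1/r$. Then $N\leq C/r$, and $Nr\geq1$ unless the second band is empty. An integration by parts gives, for $\lambda,\mu>0$,
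\[
\Big|\int_N^L\frac{e^{\ii rx}\,dx}{(\lambda+x)(\mu+x)}\Big|\leq\frac{C}{r(\lambda+N)(\mu+N)}.
\]
This bounds the kernel of the product of the two blocks $K_{11}$ attached to $t$ and $t'$. So the trace and the Hilbert-Schmidt norm of that product are bounded. The same follows for $A_tA_{t'}$, and
\[
-\log\det(1-A_tA_{t'})\leq|\tr A_tA_{t'}|+\frac{\|A_tA_{t'}\|_{HS}^2}{1-\kappa^2}\leq C .
\]

Given $\mathcal F_N$, weight $\mathbb P$ by $(\Lambda_t^L/\Lambda_t^N)(\Lambda_{t'}^L/\Lambda_{t'}^N)$. The result is a multiple of a Gaussian law. Its inverse covariance on the second band is
\[
(1+A_t)^{-1}+(1+A_{t'})^{-1}-1,
\]
which lies between $(1-\kappa)/(1+\kappa)$ and $2/(1-\kappa)$. Completing the square, we find that its total mass is at most
\[
\det(1-A_tA_{t'})^{-1/2}\exp(C\|m_t^N\|^2+C\|m_{t'}^N\|^2).
\]

Under this Gaussian law, the covariance matrix of $(X(t),X(t'))$ is at least $(1-\kappa)/2$ times the matrix produced under $\mathbb P$ by the frequencies $|\lambda|<1$ and $|\lambda|>N$. The two eigenvalues of the latter are at least
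\[
\int_{|\lambda|<1}(1+\cos\lambda r)\,w\geq c\qquad\text{and}\qquad\int_{|\lambda|>N}(1-\cos\lambda r)\,w\geq cr^{2H}.
\]
So the density of $(X(t),X(t'))$ is at most $Cr^{-H}$.

Now put
\[
\Xi=\frac1{2\eps}\int_0^T\Lambda_t^L\,1_{G_t}\,1_{(|X(t)|\leq\eps)}\,dt .
\]
In $\E\Xi^2$, keep from $G_t\cap G_{t'}$ only the conditions at level $N$, which are $\mathcal F_N$-measurable. Bound $\Lambda_t^N$ by $\Theta N^{b+\eta}$, and use $\E\Lambda_{t'}^N=1$. We obtain
\[
\E\Xi^2\leq C_\Theta\int_0^T\!\!\int_0^T|t-t'|^{-H-b-C\eta}\,dt\,dt',
\]
where the constant $C$ in the exponent does not depend on $\eta$. As $H+b<1$, we fix $\eta$ so that the integral is finite. The bound is uniform in $L$ and $\eps$.

\emph{Step 4. Passage to the limit.} Let $F$ be a continuous function of finitely many values of $X$, with $0\leq F\leq1$. Given $\mathcal F_L$, the variable $X(t)$ has a bounded density, thanks to the frequencies $|\lambda|<1$. By (\ref{bad}) and the Cauchy-Schwarz inequality,
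\[
\frac1{2\eps}\int_0^T\E\big(\Lambda_t^LF\,1_{(|X(t)|\leq\eps)}\big)dt\leq\E(F\Xi)+C\delta(\Theta)\leq C_\Theta(PF)^{1/2}+C\delta(\Theta).
\]
Let $\eps\to0$ and then $L\to\infty$. Since $K_t^L\to K_t$ strongly, the finite dimensional Gaussian laws converge. Fatou's lemma gives, with $c>0$ independent of $F$ and $\Theta$,
\[
c\int_0^TQ'_tF\,dt\leq C_\Theta(PF)^{1/2}+C\delta(\Theta).
\]
By approximation in $L^1(P+\int Q'_t\,dt)$, this holds for the indicator of any Borel set. Apply it to a $P$-null set and let $\Theta\to\infty$. This proves (\ref{ac}) and Proposition \ref{p1}. \qed

\end{document}
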